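\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{How many strikes should a derivatives exchange list?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an exchange that chooses simultaneously the number of listed calls, their strikes, and its contract with a market maker. There is one maturity, option prices have a constant covariance, and each client goes to the nearest strike, with a regret proportional to the $p$-th power of the distance, $p\geq2$. We solve this problem asymptotically for a large demand $\Lambda$ and a sufficiently long horizon. When butterfly spreads carry a local risk at every strike, the optimal grid is locally equispaced and requires an explicit multiple of $\Lambda^{1/(2p-2)}$ strikes. Its shape generally differs from the one given by quantization. The proof rests on bounds for the cost of multi-asset market making whose constants do not depend on the number of assets, and on an inequality for couplings of Brownian motion with a random walk.
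\end{abstract}

\section{Introduction}

An options exchange must decide which contracts to list and how to reward those who quote them. Baldacci, Jusselin and Rosenbaum \cite{BJR} treat these decisions one after the other. They place $n$ strikes by quantizing the distribution of demand, and then derive the optimal make take fees for these strikes. The number $n$ is an input, and they leave its choice as an open question \cite[Section 2.1]{BJR}. Neither step is designed to answer it. The quantization error always decreases with $n$, and the contract sees the risk of the book only through its total delta.

The contracting approach comes from \cite{EMRT}, and was extended to several market makers in \cite{BPR}. Recent works study rebates for options under stochastic volatility \cite{CDGR} and compare rebates with stipends \cite{LZ}. In all of them the products are given. The choice of products by an exchange is studied in \cite{DJ}, without a dealer managing an inventory. On the empirical side, \cite{KL} documents how the strike grid affects trading volume. We know of no earlier result deriving the number of strikes from the cost of providing liquidity.

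In this article the listing and the contract are optimized together. We keep the regret, the exponential intensities and the utilities of \cite{BJR}, and we introduce no listing cost. The main change is that the constant covariance of option prices need not have rank one. A purchase and a sale at the same strike cancel, whereas at neighbouring strikes they leave a risky position. Hence a finer grid attracts more clients but nets fewer trades.

Our main result, Theorem \ref{main}, resolves this trade-off when the demand $\Lambda$ is large. Let $f$ be the density of desired strikes and $\mu>0$ the local variance of butterfly spreads. Every asymptotically optimal listing has, outside a set of vanishing length, the spacing
\[
\text{constant}\times\Big(\frac{\mu(K)}{\Lambda f(K)}\Big)^{1/(2p-2)}
\]
near the strike $K$. We compute the constant and the optimal value. For quadratic regret the number of strikes grows like the square root of demand. For $p>3$ the theorem holds at any fixed horizon, while for $2\le p\le3$ the horizon has to grow with $\Lambda$.

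There are two difficulties. First, the dimension of the control problem is itself a decision variable and tends to infinity. Quadratic approximations of multi-asset market making lead to a matrix square root \cite{G,BEGV}, but comparing listings requires error bounds that hold uniformly in the dimension. Theorem \ref{cost} gives such bounds, including the next term of the expansion, for every covariance matrix. Second, the resulting cost couples all the strikes and rewards grouping them, so an irregular grid might beat a regular one. Lemma \ref{cell} rules this out. We also show that the payoff matters: for binary options, the long-run value of the exchange tends to zero as the grid is refined.

Section \ref{s2} computes the value of a given listing and Section \ref{s3} optimizes it. The proofs are in the Appendix.

\section{Incentive policy for a given listing}\label{s2}

\subsection{The market}

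We fix a maturity and normalize the range of strikes to $[0,1]$. A \emph{listing} is a set $\K=\{0=K_0<\dots<K_n=1\}$, with $n\ge1$ arbitrary. Its gaps are $g_j=K_j-K_{j-1}$ and its mesh is $\bar g=\max_jg_j$. We write $g(K)$ for the length of the gap containing $K$.

Desired strikes have a positive Lipschitz density $f$ on $[0,1]$. A client who wants $K$ goes to the nearest strike $K_i$, and treats the regret $\rho|K-K_i|^p$ as an addition to the spread. Here $\rho>0$ and $p\ge2$. If $\kappa>0$ is the price sensitivity of clients and $\mathcal A_i$ is the Vorono\"i cell of $K_i$, option $i$ receives the share of demand
\[
\nu_i=\int_{\mathcal A_i}e^{-\kappa\rho|K-K_i|^p}f(K)\,dK .
\]

The vector $C$ of efficient option prices is a Brownian motion with covariance matrix $\Sigma=(\Sigma(K_i,K_j))_{i,j}$. In this section $\Sigma$ is any positive semidefinite matrix, and $|q|_\Sigma^2=q^\top\Sigma q$.

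Trades on the side $\beta=(i,\pm)$ are counted by $N^\beta$ and move the inventory $Q$ by $e_\beta=\pm e_i$, starting from $Q_0=0$. The market maker chooses bounded spreads $\delta^\beta$, predictable for the filtration of $(C,N)$. Under the associated probability $\mathbb P^\delta$, defined by a change of measure as in \cite{BJR}, the intensities are
\[
\lambda^\beta_t=\Lambda\nu_i\,e^{-\kappa\delta^\beta_t}\,\mathbf 1_{\{|Q_{t-}+e_\beta|_\infty\le\bar q\}},
\]
where $\bar q$ is an inventory limit. Her trading gain is $PL^\delta_t=\sum_\beta\int_0^t\delta^\beta dN^\beta+\int_0^tQ\cdot dC$.

A contract is an $\mathcal F_T$-measurable payment $\xi$. Let $\gamma,\eta>0$ be the risk aversions of the market maker and of the exchange. We call $(\xi,\delta)$ \emph{admissible} if $\delta$ maximizes $\E^\delta[-e^{-\gamma(\xi+PL^\delta_T)}]$, this maximum is at least $-1$, and $\E^\delta[e^{\eta'\xi}]<\infty$ for some $\eta'>\eta$. Another reservation utility would only shift all values by a constant.

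The exchange values a trade at $\varphi-\omega\delta^\beta$, where $\varphi$ is a constant and $\omega\in[0,1)$ penalizes wide spreads. The value of a listing is the best certainty equivalent per unit of time, once the inventory limit is removed:
\[
\V(\K)=\lim_{\bar q\to\infty}\ \sup_{(\xi,\delta)}\ -\frac1{\eta T}\log\E^\delta\Big[\exp\Big(-\eta\Big(\sum_\beta\int_0^T(\varphi-\omega\delta^\beta)\,dN^\beta-\xi\Big)\Big)\Big].
\]

\subsection{The optimal contract}

Set
\[
d_0=\frac1\gamma\log\Big(1+\frac\gamma\kappa\Big),\qquad
\hat\kappa=\frac{\kappa}{1-\omega},\qquad \hat T=\hat\kappa T,\qquad
\Gamma=\frac{\gamma\eta}{2(\gamma+\eta)},
\]
\[
b=\max_{x\in\R}\ e^{\hat\kappa(\varphi-d_0-x)}\Big(\frac1{\kappa+\gamma}+\frac{1-e^{-\eta x}}\eta\Big)>0,\qquad a_i=b\Lambda\nu_i ,
\]
and let $x_0$ be the maximizer. Let $U$ solve, for $|q|_\infty\le\bar q$,
\begin{equation}\label{lin}
\hat\kappa^{-1}\partial_tU-\Gamma|q|_\Sigma^2U+\sum_ia_i\big(U(t,q+e_i)+U(t,q-e_i)\big)=0,\qquad U(T,q)=1,
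\end{equation}
with $U=0$ outside this box. The next lemma adapts the solution of \cite{EMRT,BJR} to a general covariance. The linearization goes back to \cite{GLF}.

\begin{lemma}\label{contract}
For each $\bar q$, an optimal admissible pair is
\[
\delta_t^\beta=\frac{x_0-\varphi+d_0}{1-\omega}+\frac1\kappa\log\frac{U(t,Q_{t-})}{U(t,Q_{t-}+e_\beta)}\quad\text{on the open sides},
\]
\[
\xi=\sum_\beta\int_0^T(d_0-\delta^\beta)\,dN^\beta+\int_0^TZ^C\cdot dC+\int_0^T\Big(\frac\gamma2|Z^C+Q|^2_\Sigma-\sum_\beta\frac{\lambda^\beta}{\kappa+\gamma}\Big)dt,
\]
with $Z^C=-\gamma Q/(\gamma+\eta)$. Moreover
\begin{equation}\label{value}
\V(\K)=2\sum_ia_i-\Ec,\qquad
\Ec=-\frac1{\hat T}\log\E\exp\Big(-\Gamma\int_0^{\hat T}|\bar Q_t|^2_\Sigma\,dt\Big),
\end{equation}
where $\bar Q$ starts at $0$ and makes each jump $\pm e_i$ at rate $a_i$.
\end{lemma}

The first term of \eqref{value} is the value the exchange would obtain without price risk. We call $\Ec$ the inventory cost. Restricting the expectation to paths without jumps shows that $\V\ge0$.

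\subsection{What does inventory cost?}

Let $A=\diag(a_i)$ and
\[
M=\big(\Gamma A^{1/2}\Sigma A^{1/2}\big)^{1/2},\qquad m_i=M_{ii}/a_i .
\]
Singular values are denoted by $s_1\ge s_2\ge\cdots$. Let $\mathsf e(m)$ be the lowest eigenvalue of $-m^2\partial_\theta^2+2(1-\cos\theta)$ on the circle, with $\mathsf e(0)=0$.

\begin{theorem}\label{cost}
There is an absolute constant $C_0$ such that, for any number of assets, any $a_i>0$, any $\Sigma$, any $T$ and any integer $r\geq1$,
\begin{align}
\Ec&\le\tr M-\frac1{16}\sum_ia_im_i^2+\frac1{192}\sum_ia_im_i^3,\label{up}\\
\Ec&\ge\sum_{k\le r}s_k(M)-\frac1{16}\sum_ia_im_i^2-C_0\sum_ia_im_i^3-\frac{2+r\log(2+2\hat T\tr M)}{\hat T}.\label{low}
\end{align}
In addition, $\Ec\le\tr M$ and $\liminf_{T\to\infty}\Ec\ge\sum_ia_i\mathsf e(m_i)$.
\end{theorem}

Up to normalization, $M$ is the matrix that appears in the approximations of \cite{G,BEGV}. The theorem shows that $\tr M$ gives the long-run cost with a relative error $O(\max_im_i)$ when the $m_i$ are small. This holds however many assets there are and however degenerate $\Sigma$ is.

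\section{Selection of the listed options}\label{s3}

\subsection{How does risk depend on the strike?}

\begin{assumption}\label{risk}
There are a Hilbert space with orthonormal basis $(u_l)$, a bounded operator $\sigma$ from this space to $H^2(0,1)$, and a continuous function $\mu\ge0$ on $[0,1]$ such that
\[
\Sigma(K,K')=\sum_l\sigma u_l(K)\,\sigma u_l(K')
\]
and $\sigma''(\sigma'')^*-\mu$ is compact on $L^2(0,1)$. Here $\sigma''u=(\sigma u)''$ and $\mu$ acts by multiplication.
\end{assumption}

The second derivative of call prices in the strike is the price of an infinitesimal butterfly spread. The assumption says that these prices receive independent local shocks of variance $\mu$, up to common factors. Here are two examples.
\begin{itemize}
\item In \cite{BJR}, $\Sigma(K,K')$ is proportional to $\Delta(K)\Delta(K')$, so $\mu=0$. The same is true of any model with finitely many smooth factors.
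\item Let option prices be martingales up to the maturity $\tau$, and let $S_\tau$ be square integrable with a continuous density $\pi$. Whatever the dynamics, the expected covariation of two calls per unit of time, averaged over their life, is
\[
\Sigma(K,K')=\tau^{-1}\Cov\big((S_\tau-K)^+,(S_\tau-K')^+\big).
\]
Freeze the covariance at this average, and take $\sigma u(K)=\tau^{-1/2}\Cov((S_\tau-K)^+,u(S_\tau))$ for $u\in L^2(\pi)$. Then $\sigma''(\sigma'')^*=(\pi-\pi\otimes\pi)/\tau$, so the assumption holds with $\mu=\pi/\tau$.
\end{itemize}

View $\Sigma$ as an integral operator on $L^2(f\,dK)$. We prove in Lemma \ref{root} that its square root has a continuous kernel $P$. Define
\[
\V_0=2b\Lambda-\sqrt{\Gamma b\Lambda}\int_0^1P(K,K)f(K)\,dK+\frac\Gamma{16}\int_0^1P(K,K)^2f(K)\,dK .
\]
This will be the benchmark obtained by listing essentially every strike.

\subsection{Solving the exchange's problem}

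The solution involves the function and the constant
\begin{equation}\label{c}
\Phi(x)=\frac1{6(1+\sqrt{1-2x/3})},\qquad
\cc=\frac2\pi\int_0^{\pi/2}\Phi(\sin^2\theta)\,d\theta=\frac1{12}\sum_{k\ge0}\binom{2k}k^2\frac{24^{-k}}{k+1}.
\end{equation}
Consecutive terms of the series have ratio less than $2/3$, and its first fourteen terms give $0.09308<\cc<0.09309$. Put
\[
\eps=\Lambda^{-1/(2p-2)},\qquad
\alpha=\frac{\kappa\rho}{2^{p-1}(p+1)}\sqrt{\frac b\Gamma},\qquad
h(K)=\Big(\frac{\cc}{p\alpha}\sqrt{\frac{\mu(K)}{f(K)}}\Big)^{1/(p-1)} .
\]
A family of listings indexed by $\Lambda$ is \emph{asymptotically optimal} if its value is $\sup_\K\V(\K)-o(\eps\sqrt\Lambda)$. The supremum is over listings of all sizes.

\begin{theorem}\label{main}
Let Assumption \ref{risk} hold. Let $\Lambda\to\infty$, with a horizon $T=T(\Lambda)$ such that
\begin{equation}\label{horizon}
T\,\Lambda^{(p-3)/(2p-2)}/\log\Lambda\longrightarrow\infty,
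\end{equation}
all other data being fixed.
\begin{enumerate}
\item[(i)] Listings with mesh $o(\eps)$ have value $\V_0+o(\eps\sqrt\Lambda)$, whereas
\[
\sup_\K\V(\K)=\V_0+\eps\sqrt{\Gamma b\Lambda}\,\Big((p-1)\alpha\int_0^1fh^p+o(1)\Big).
\]
\item[(ii)] Every asymptotically optimal family satisfies $g/\eps\to h$ in $L^p(0,1)$. Conversely, a family with this property and with mesh $O(\eps)$ is asymptotically optimal.
\item[(iii)] Suppose $\mu>0$ on $[0,1]$ and set
\[
n^\star=\Lambda^{1/(2p-2)}\int_0^1\frac{dK}{h(K)} .
\]
Cutting $[0,1]$ into $\lceil n^\star\rceil$ intervals of equal mass for $dK/h(K)$ is asymptotically optimal. In every asymptotically optimal family, some $(1+o(1))n^\star$ of the gaps cover $[0,1]$ up to a set of length $o(1)$. In particular $n\ge(1-o(1))n^\star$.
\end{enumerate}
\end{theorem}

Thus $n^\star$ is asymptotically the least number of strikes that achieves the optimal value. Additional strikes, such as near duplicates, can only create gaps of vanishing total length.

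The constant $\cc$ and the local regularity of the grid come from the following problem. Cut $[0,\ell]$ into consecutive gaps $g_1,\dots,g_N$, and let $\mathsf m(z)$ be the midpoint of the gap containing $z$. Define
\[
\D(g)=\frac12\inf\E\int_0^\ell\big(B_{\mathsf m(z)}-B'_z\big)^2dz,
\]
the infimum being over all couplings of two standard Brownian motions. We will see that $\D$ measures the inventory cost saved by netting trades on this grid.

\begin{lemma}\label{cell}
There is an absolute constant $C$ such that, for all $g$ and all $t>0$,
\begin{equation}\label{cellup}
\D(g)\le\cc\sum_jg_j\Big(g_j+0.495\,\frac{(g_j-t)^2}t\Big)+Ct^2 .
\end{equation}
For every $\zeta>0$ there is $C_\zeta$ such that, for all $g$ and all $t\ge0$,
\begin{equation}\label{celllow}
\D(g)\ge(\cc-\zeta)\,t\ell-C_\zeta\sum_jg_j|g_j-t|-C_\zeta t^2 .
\end{equation}
\end{lemma}

What matters is that $0.495<1/2$. It implies that the extra netting obtained from an irregular grid never pays for the extra regret.

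\subsection{Applications}

For $p=2$ and $\mu>0$, Theorem \ref{main} gives
\[
\eps h(K)=\frac{3\cc}{\kappa\rho}\sqrt{\frac{\Gamma\mu(K)}{b\Lambda f(K)}},\qquad
n^\star=\frac{\kappa\rho}{3\cc}\sqrt{\frac{b\Lambda}\Gamma}\int_0^1\sqrt{\frac f\mu}.
\]
We add some comments for general $p$.
\begin{itemize}
\item If $f$ is proportional to $\mu$, the optimal spacing is constant across strikes. In the second example above, this happens when demand follows the law of $S_\tau$.
\item Quantization gives a spacing proportional to $f^{-1/(p+1)}$, see \cite{GL}. This agrees with $h$ only when $\mu$ is proportional to $f^{(3-p)/(p+1)}$. Otherwise, tuning the number of strikes in that rule cannot produce the optimal grid.
\item If $\mu=0$, as in \cite{BJR}, every sufficiently fine listing is asymptotically optimal. At this order, it is butterfly risk that limits the number of strikes.
\item The gain over a very fine listing has order $\Lambda^{(p-2)/(2p-2)}$, which is small compared with the leading term $2b\Lambda$.
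\end{itemize}

The last point says that listing too many calls is a mild mistake. The situation is different for binary options.

\begin{proposition}\label{binary}
Under Assumption \ref{risk}, $\Ec\le C\sqrt\Lambda$ with $C$ independent of the listing, of $\Lambda$ and of $T$. Suppose instead that $\Sigma(K,K')=F(K\wedge K')-F(K)F(K')$, where the distribution function $F$ has a continuous positive density on $[0,1]$. Then for every $\Lambda$ there is $C_\Lambda$ such that all listings with $\bar g\le1/2$ satisfy
\[
\limsup_{T\to\infty}\V(\K)\le\frac{C_\Lambda}{\log^2(1/\bar g)} .
\]
\end{proposition}

\subsection{Conclusion}

The number of strikes, their positions and the fees can be derived from one objective, in which the only cost of a strike is the inventory risk it creates. The result is asymptotic, and concerns one maturity, one market maker and a frozen covariance. For $p\le3$, Condition \eqref{horizon} makes it a statement about a long-lived stationary market. We do not treat shorter horizons or covariances that move with the underlying.

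\appendix
\section{Appendix}

From Section \ref{pcell} on, $C$ denotes a constant that may change from line to line. It never depends on the listing, on $\Lambda$ or on $T$. Auxiliary notation is local to each proof.

\subsection{Proof of Lemma \ref{contract}}

We use the martingale argument of \cite{S,EMRT}. Let $(\xi,\delta)$ be admissible, and define $Y$ by
\[
e^{-\gamma(Y_t+PL_t^\delta)}=\E_t^\delta\big[e^{-\gamma(\xi+PL^\delta_T)}\big].
\]
Then $Y_T=\xi$ and $Y_0\ge0$. Writing this positive martingale as a stochastic exponential gives predictable processes $Z^\beta,Z^C$ such that
\[
dY=\sum_\beta Z^\beta dN^\beta+Z^C\cdot dC+\Big(\frac\gamma2|Z^C+Q|_\Sigma^2-\sum_\beta\lambda^\beta\,\frac{1-e^{-\gamma(Z^\beta+\delta^\beta)}}\gamma\Big)dt .
\]
On an open side, the last summand is uniquely maximized at $\delta^\beta=d_0-Z^\beta$, where it equals $\lambda^\beta/(\kappa+\gamma)$.

Suppose that $\delta$ differs from this maximizer on a set of positive $dt\otimes d\mathbb P^\delta$ measure. Replace $\delta^\beta$ by $d_0-Z^\beta$ wherever $|Z^\beta|\le R$, and call the result $\delta'$. For large $R$, the process $e^{-\gamma(Y+PL^{\delta'})}$ is a positive $\mathbb P^{\delta'}$-local supermartingale with nonzero drift. So $\delta'$ is strictly better than $\delta$, a contradiction. Hence $Z^\beta=d_0-\delta^\beta$.

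Conversely, for bounded $Z$ and $\delta^\beta=d_0-Z^\beta$, the same process is a true submartingale for every bounded $\delta'$, and a martingale for $\delta'=\delta$. The pair in the statement is therefore admissible.

Let $X_t=\sum_\beta\int_0^t(\varphi-\omega\delta^\beta)dN^\beta-Y_t$ and $v=\hat\kappa^{-1}\log U$. The drift of $L_t=e^{-\eta(X_t+v(t,Q_t))}$ is $-\eta L$ times
\[
\partial_tv-\frac\gamma2|Z^C+Q|^2_\Sigma-\frac\eta2|Z^C|_\Sigma^2+\sum_\beta\lambda^\beta\Big(\frac1{\kappa+\gamma}+\frac{1-e^{-\eta x_\beta}}\eta\Big),
\]
where $x_\beta=\varphi-d_0+(1-\omega)\delta^\beta+v(t,Q+e_\beta)-v(t,Q)$. This expression is maximal for $Z^C=-\gamma Q/(\gamma+\eta)$ and $x_\beta=x_0$. Its maximum is
\[
\partial_tv-\Gamma|Q|^2_\Sigma+\sum_\beta a_i\frac{U(t,Q+e_\beta)}{U(t,Q)},
\]
which vanishes by \eqref{lin}.

For $\eta<\eta''<\eta'$, Jensen's inequality gives $e^{\eta''(Y_t+PL_t)}\le\E^\delta_t[e^{\eta''(\xi+PL_T)}]$. Since $\sup_t|PL_t|$ and the $N^\beta_T$ have all exponential moments, $L$ is of class (D). So $\E^\delta L_T\ge L_0\geq e^{-\eta v(0,0)}$, with equality for the stated pair. The Feynman--Kac formula for \eqref{lin} and monotone convergence in $\bar q$ give \eqref{value}.\qed

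\subsection{Proof of Theorem \ref{cost}}

We write $T$ for $\hat T$.

\medskip\noindent\textbf{Step 1: A dual representation.}
We use the sine-Gordon transformation of Coulomb gas theory \cite{EL}. Let $x$ be a Brownian motion with generator $\Delta$, started at $0$ and independent of $\bar Q$. Put $\theta(x)=A^{-1/2}Mx$. The process $\theta(x_t)$ has covariance $2\Gamma\Sigma t$, so
\[
e^{-\Gamma\int_0^T|\bar Q|_\Sigma^2dt}=\E\Big[\exp\Big(\mathrm i\int_0^T\theta(x_T-x_t)\cdot d\bar Q_t\Big)\Big|\,\bar Q\Big].
\]
We average over the Poisson jumps and reverse time. This gives
\begin{equation}\label{sg}
e^{-T\Ec}=\E\,e^{-\int_0^TW(x_t)dt},\qquad W(x)=\sum_i2a_i\big(1-\cos\theta_i(x)\big).
\end{equation}

\noindent\textbf{Step 2: Upper bound.}
Change the measure so that $x$ has drift $-2Mx$. Then $Mx_t$ is centred Gaussian with covariance at most $M/2$. The relative entropy is $\E\int_0^T|Mx_t|^2dt\le\frac T2\tr M$, and $\theta_i(x_t)$ has variance at most $m_i/2$. By Jensen's inequality,
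\[
\Ec\le\frac12\tr M+\sum_i2a_i(1-e^{-m_i/4}).
\]
Since $\sum_ia_im_i=\tr M$, this implies \eqref{up} and $\Ec\le\tr M$.

\medskip\noindent\textbf{Step 3: Decoupling the assets.}
Let $M'$ be the spectral truncation of $M$ to its $r$ largest eigenvalues, and let $F$ be its range. Replacing $M$ by $M'$ decreases $\Gamma\Sigma=A^{-1/2}M^2A^{-1/2}$, hence $\Ec$. We make this replacement in \eqref{sg}, so that $x$ lives in $F$. Put $m_i'=M'_{ii}/a_i\le m_i$.

Let $\psi_i>0$ be the periodic eigenfunction associated with $\mathsf e(m_i')$, and let $\chi_i=-m_i'\psi_i'/\psi_i$. Then
\[
m_i'\chi_i'-\chi_i^2+2(1-\cos\theta)=\mathsf e(m_i').
\]
If $m_i'=0$ we take $\chi_i=0$, and the left side is at least $\mathsf e(0)$.

Let $\Xi(x)$ be the orthogonal projection on $F$ of the vector $(\sqrt{a_i}\,\chi_i(\theta_i(x)))_i$. We have
\[
\operatorname{div}_F\Xi=\sum_iM'_{ii}\,\chi_i'(\theta_i),\qquad|\Xi|^2\le\sum_ia_i\chi_i(\theta_i)^2 .
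\]
Expanding $\int_F|\nabla\psi+\Xi\psi|^2\ge0$ gives $-\Delta\ge\operatorname{div}_F\Xi-|\Xi|^2$. Hence, on $L^2(F)$,
\begin{equation}\label{dec}
-\Delta+W\ge\sum_ia_i\mathsf e(m_i').
\end{equation}
The expansion of the lowest Mathieu eigenvalue \cite[28.8.1]{DLMF} reads $\mathsf e(m)=m-m^2/16+O(m^3)$ as $m\to0$. Since $\mathsf e\ge0$, there is $C_0$ such that $\mathsf e(m)\ge m-m^2/16-C_0m^3$ for all $m\ge0$. So the right side of \eqref{dec} is at least the sum of the first three terms in \eqref{low}.

\medskip\noindent\textbf{Step 4: Finite horizon.}
We use a standard passage from $L^2$ to pointwise bounds. Suppose $-\Delta+W\ge E$ with $TE\ge1$. Let $d=\dim F\le r$ and let $p_t$ be the kernel of $e^{t(\Delta-W)}$. Comparison with the heat kernel up to time $1/E$, followed by the spectral bound, gives
\[
\|p_T(0,\cdot)\|_2\le e^{1-TE}(E/8\pi)^{d/4}.
\]
Let $R=T\sqrt{8E}$. By Cauchy--Schwarz, the integral of $p_T(0,\cdot)$ over the ball of radius $R$ is at most $e^{1-TE}(2TE)^{d/2}$. The integral outside is at most $\mathbb P(|x_T|>R)\le2^{d/2}e^{-TE}$. Therefore
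\[
T\Ec\ge TE-2-\frac r2\log(2+2TE).
\]
This is also true when $0\le TE<1$.

To obtain \eqref{low}, take for $E$ the positive part of the sum of its first three terms, which is at most $\tr M$. To obtain the last assertion, take $M'=M$ and $E=\sum_ia_i\mathsf e(m_i)$.\qed

\subsection{Proof of Lemma \ref{cell}}\label{pcell}

Since $\D$ is nonnegative and homogeneous of degree two, we may assume $t=1$. Put $\cc_1=\Phi(1)=(3-\sqrt3)/12$. We use the following result \cite{Ge}: the least value of $\E|X-Y|^2$ over couplings of centred Gaussian vectors in a Hilbert space, with covariances $R_1$ and $R_2$, is
\begin{equation}\label{bures}
\tr R_1+\tr R_2-2\tr\big(R_1^{1/2}R_2R_1^{1/2}\big)^{1/2}.
\end{equation}

\noindent\textbf{Step 1: A convex cone.}
Let $X_k$ be the value of $B$ at the midpoint $\mathsf m_k$ of gap $k$, and $Y_k$ the mean of $B'$ over this gap. Then
\[
\E X_jX_k=\mathsf m_{j\wedge k},\qquad\E Y_jY_k=\mathsf m_{j\wedge k}-\mathbf 1_{j=k}\,g_k/6 .
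\]
These formulas also make sense when some gaps are zero. Call $(g,u)$ \emph{feasible} if some coupling satisfies
\[
\frac{g_k}{12}+\frac12\E(X_k-Y_k)^2\le u_k\quad\text{for all }k.
\]
The integral of $\E(B'_z-Y_k)^2$ over gap $k$ is $g_k^2/6$, so $\D(g)$ is the infimum of $\sum_kg_ku_k$ over feasible $u$. The covariances are linear in $g$. By scaling couplings and adding independent ones, we see that feasible pairs form a convex cone.

\medskip\noindent\textbf{Step 2: A coupling.}
Let all gaps be positive. We give $B$ and $B'$ the same terminal value. Their linear parts cancel in $X-Y$, so we may treat them as bridges. Let $B_i$ be the value at the $i$-th node, with $B_0=B_N=0$. Then
\[
X_k=\frac{B_{k-1}+B_k}2+\frac{\sqrt{g_k}}2\,\eta_k,\qquad
Y_k=\frac{B'_{k-1}+B'_k}2+\frac{\sqrt{g_k}}{2\sqrt3}\,\eta_k',
\]
where $\eta$ and $\eta'$ are standard Gaussian vectors, each independent of the corresponding node values.

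Put $H_i=2g_ig_{i+1}/(g_i+g_{i+1})$ and $\mathsf b_i=2B_i/\sqrt{H_i}$ for $0<i<N$. Define a matrix $\mathsf C$ by $(\mathsf C\mathsf b)_k=(B_{k-1}+B_k)/\sqrt{g_k}$. The identity
\[
|\mathsf C\mathsf b|^2+\sum_k(B_k-B_{k-1})^2/g_k=|\mathsf b|^2
\]
shows that $\mathsf b$ has covariance $(I-\mathsf C^\top\mathsf C)^{-1}$. Let $\Pi=I-\mathsf C\mathsf C^\top$. Then $0\le\Pi\le I$ and, with $g_0=g_{N+1}=0$,
\begin{equation}\label{pikk}
\Pi_{kk}=\frac12\Big(\frac{g_k}{g_k+g_{k-1}}+\frac{g_k}{g_k+g_{k+1}}\Big).
\end{equation}

Work in the singular bases of $\mathsf C$. For a singular value $c$, let $s=\sqrt{1-c^2}$ and $\tau=\sqrt{1-2s^2/3}$. The corresponding coordinates of $\mathsf b$, $\mathsf b'$, $(2X_k/\sqrt{g_k})_k$ and $(2Y_k/\sqrt{g_k})_k$ are
\[
\xi/s,\qquad\xi'/s,\qquad x=(c\xi+s\eta)/s,\qquad y=(c\xi'+s\eta'/\sqrt3)/s,
\]
where $(\xi,\eta)$ and $(\xi',\eta')$ are standard Gaussian pairs. The kernel of $\mathsf C^\top$ is treated as a coordinate with $c=0$. Independently in each coordinate, let $(\xi',\eta')$ be the image of $(\xi,\eta)$ under the rotation taking $(c,s)$ to $(c,s/\sqrt3)/\tau$. Then $y=\tau x$. Since $\frac1{12}+\frac{(1-\tau)^2}{8s^2}=\Phi(s^2)$, this coupling achieves
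\begin{equation}\label{uk}
u_k(g)=g_k\,\Phi(\Pi)_{kk}.
\end{equation}

The angle $\vartheta$ of the rotation satisfies $(1-1/\sqrt3)^2s^2=(1-\tau)^2+\tau(2-2\cos\vartheta)$. Also $1-\tau\ge s^2/3\ge(1-1/\sqrt3)^2s^2$. Hence $\E(\xi-\xi')^2=2-2\cos\vartheta\le(1-1/\sqrt3)^2s^2$, and
\begin{equation}\label{node}
\tfrac12\E(B_i-B_i')^2\le\tfrac18(1-1/\sqrt3)^2H_i=(\cc_1-\tfrac1{12})H_i .
\end{equation}
When some gaps are zero, we apply the construction to the others. A zero gap sits at a node, so its $u_k(g)$ is bounded by \eqref{node}, or vanishes if the node is an endpoint. In particular $(e_k,\cc_1e_k)$ is feasible.

\medskip\noindent\textbf{Step 3: Gaps in $[5/8,5/4]$.}
For such gaps we prove
\begin{equation}\label{window}
\sum_kg_ku_k(g)\le\cc\sum_kg_k^2+1.2(\cc_1-\cc)\,\Theta+C,\qquad
\Theta=\sum_k\Big(3(g_k-1)_+^2+\frac32(1-g_k)_+^2\Big).
\end{equation}
The Catalan numbers are the moments of a probability on $[0,4]$. So there is a probability $\varpi$ on $(0,2/3]$ such that $\Phi(x)=\frac1{12}\int(1-zx)^{-1}\varpi(dz)$. Writing $\varsigma=\sqrt{1-z}$, we get
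\begin{equation}\label{cint}
\cc=\frac1{12}\int\varsigma^{-1}d\varpi,\qquad\cc_1=\frac1{12}\int\varsigma^{-2}d\varpi .
\end{equation}

Fix $z$ and put $q=(1-\varsigma)/(1+\varsigma)\le0.268$. At the vector $((-1)^k\sqrt{g_k}\,v_k)_k$, the quadratic form of $I-z\Pi$ equals
\[
\varsigma^2\sum_kg_kv_k^2+\frac z4\sum_iH_i(v_i-v_{i+1})^2 .
\]
This is the energy of an electrical network. The centre of gap $k$ is joined to the ground by a conductance $\varsigma^2g_k$, and to each end of the gap by a conductance $zg_k/2$. Thus $(I-z\Pi)^{-1}_{kk}$ is $g_k$ divided by the effective conductance from that centre to the ground.

Let $z\varsigma y_k/2$ be the conductance of the gaps $k,\dots,N$, seen from the left end of gap $k$. The series and parallel rules give
\begin{equation}\label{ric}
y_{N+1}=0,\qquad y_k=g_k\frac{1-q^2r_k}{1+q^2r_k},\qquad r_k=\frac{g_k-y_{k+1}}{g_k+y_{k+1}} .
\end{equation}
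Seen from the centre of gap $k$, the network on the right, together with half of the link to the ground, has conductance $\frac{\varsigma g_k}2\frac{1-qr_k}{1+qr_k}$. Define $\tilde r_k$ in the same way on the left. Bounding a harmonic mean by an arithmetic mean, we find
\begin{equation}\label{res}
(I-z\Pi)^{-1}_{kk}\le\frac1\varsigma\Big(1+\frac{qr_k}{1-qr_k}+\frac{q\tilde r_k}{1-q\tilde r_k}\Big).
\end{equation}
We claim that
\begin{equation}\label{claim}
(1-q)\sum_k\frac{g_k^2r_k}{1-qr_k}\le1.2\,\Theta+C .
\end{equation}
The same bound then holds for $\tilde r$. Since $2q/(1-q)=\varsigma^{-1}-1$, formulas \eqref{cint} and \eqref{res} give \eqref{window}.

The map $y_{k+1}\mapsto y_k$ in \eqref{ric} fixes $g_k$ and has derivative in $[0,4q^2]\subset[0,0.3]$. We may therefore set $y_{N+1}=g_{N+1}=1$, at the price of a bounded error in \eqref{claim}. Then all $y_k$ lie in $[5/8,5/4]$ and $|r_k|\le1/3$. With $d_k=g_k-y_{k+1}$, direct computation gives
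\[
g_kr_k=\frac{1+r_k}2d_k,\qquad
g_k^2r_k=\frac{g_k^2-y_{k+1}^2}4+\frac{2+r_k}4d_k^2,\qquad
g_k^2-y_k^2=\frac{4q^2g_k^2r_k}{(1+q^2r_k)^2}\le4q^2g_k^2r_k .
\]
Summing the last two relations yields $(1-q^2)\sum g_k^2r_k\le\sum\frac{2+r_k}4d_k^2+C$. Since $\frac r{1-qr}=r+\frac{qr^2}{1-qr}$, the left side of \eqref{claim} is at most
\[
\frac1{1+q}\sum_kd_k^2\Big[\frac{2+r_k}4+\frac{q(1-q^2)(1+r_k)^2}{4(1-qr_k)}\Big]+C .
\]
The bracket increases with $r_k$. It is at most $\frac12+\frac q4$ if $d_k\le0$. It is at most $\frac7{12}+0.46q$ if $d_k>0$, because $1-q^2\le1.035(1-q/3)$.

Next, $d_k=g_k-g_{k+1}+\lambda_{k+1}d_{k+1}$, where $d_{N+1}=0$ and $\lambda_k=q^2(1+r_k)/(1+q^2r_k)$ increases with $r_k$. The inequality $(x+y)^2\le3x^2+\frac32y^2$ gives $\sum_k(g_k-g_{k+1})_\pm^2\le\Theta$ for each sign. Taking positive and negative parts in the recursion, we obtain
\[
\|d_+\|_2\le\frac{1+q^2/3}{1-q^2}\sqrt\Theta,\qquad\|d_-\|_2\le\frac1{1-q^2}\sqrt\Theta .
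\]
So \eqref{claim} holds with $1.2$ replaced by
\[
\frac{(\frac12+\frac q4)+(\frac7{12}+0.46q)(1+q^2/3)^2}{(1+q)(1-q^2)^2}.
\]
This is a sum of two log-convex functions of $q\in[0,0.268]$. It equals $13/12$ at $0$ and is less than $1.198$ at $0.268$. The claim follows.

\medskip\noindent\textbf{Step 4: Arbitrary gaps.}
We reduce to Step 3 by random rounding. Set $G_k=\min(g_k,5/4)$ if $g_k\ge5/8$. If $g_k<5/8$, let $G_k=5/8$ with probability $1.6g_k$ and $G_k=0$ otherwise, independently for different $k$. By Steps 1 and 2, the vector $\E u(G)+\cc_1(g-5/4)_+$ is feasible for $g$. Hence
\begin{equation}\label{round}
\D(g)\le\E\sum_kG_ku_k(G)+\sum_k\E\big[(g_k-G_k)u_k(G)\big]+\cc_1\sum_kg_k(g_k-5/4)_+ .
\end{equation}
By \eqref{window} and the numerical bounds on $\cc$, the first term is at most $\cc\sum_k\E\psi(G_k)+C$, where $\psi(0)=0$ and
\[
\psi(x)=x^2+0.49(x-1)_+^2+0.245(1-x)_+^2\quad\text{on }[5/8,5/4].
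\]
We also have three pointwise bounds. If $G_k>0$, then $u_k(G)\le\cc_1G_k$, and $\cc_1\le1.14\cc$. If $G_k=0$, then \eqref{node} gives $u_k(G)\le\frac54(\cc_1-\frac1{12})\le0.3\cc$. If $G_k=5/8$, then $\Pi_{kk}\ge1/3$ by \eqref{pikk}, and $\Phi(x)\ge\frac1{12}+\frac x{72}$ gives $u_k(G)\ge95/1728\ge0.59\cc$.

We now check that a gap of length $x$ contributes at most $\cc\,(x^2+0.495x(x-1)^2)$ to \eqref{round}. This is clear for $x\in[5/8,5/4]$.

For $x<5/8$, the contribution divided by $\cc$ is at most
\[
1.6x\,\psi(5/8)-0.29x(1-1.6x)=x(0.390125+0.464x).
\]
With $v=1-x$, the required inequality is $0.495v^2-0.536v+0.145875\ge0$.

For $x>5/4$, the contribution divided by $\cc$ is at most
\[
\psi(5/4)+1.14(x^2-25/16)=1.14x^2-0.188125 .
\]
With $v=x-1$, and using $0.495x\ge0.6125$, it suffices that $0.4725v^2-0.28v+0.048125\ge0$.

Both quadratics have negative discriminant. This proves \eqref{cellup}.

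\medskip\noindent\textbf{Step 5: Lower bound.}
We may assume $\zeta<\cc$. Consider $L$ adjacent gaps of length one, and project the corresponding parts of $X$ and $Y$ orthogonally to the constants. The projected covariances commute. Their eigenvalues are $1/(4s_l^2)$ and $1/(4s_l^2)-1/6$, where $s_l=\sin(\pi l/2L)$ and $0<l<L$. By \eqref{bures}, under any coupling these gaps contribute at least
\[
\frac1{12}+\sum_{l=1}^{L-1}\Phi(s_l^2)=(\cc+o(1))L
\]
to $\sum g_ku_k$. Fix $L$ so that this exceeds $(\cc-\zeta/2)L$.

Formula \eqref{bures} is continuous in the covariances. So there is $\delta\in(0,1)$ with the following property. If $L$ gaps have lengths within $\delta$ of $1$, and the other gaps lying between them have total length at most $\delta$, then these $L$ gaps contribute at least $\cc-\zeta$ times their total length.

Group the gaps with $|g_k-1|\le\delta$ into successive groups of $L$. The remaining gaps have total length $\ell'\le\delta^{-1}\sum g_k|g_k-1|$. The property applies to all groups except at most $\ell'/\delta+1$ of them. Therefore $\D(g)\ge(\cc-\zeta)\big(\ell-\ell'-2L(\ell'/\delta+1)\big)$, which gives \eqref{celllow}.\qed

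\subsection{Estimates that are uniform in the listing}

Assumption \ref{risk} is in force. Let $J$ be linear interpolation on $\K$, and define weights $w_i$ by
\[
\|y\|_\K^2=\int_0^1J(y^2)f=\sum_iw_i\,y(K_i)^2 .
\]
Both $w_i$ and $\nu_i$ are comparable to the length of $\mathcal A_i$. Let $\N(\K)$ be the trace norm $\|\cdot\|_1$ of $\sigma$ when its target carries $\|\cdot\|_\K$. We also allow $\K=[0,1]$, with $J$ the identity, and then write $\N_\infty$.

\begin{lemma}\label{sv}
\begin{enumerate}
\item[(a)] The identity from $H^2$ to $\|\cdot\|_\K$ has singular values $s_k\le Ck^{-2}$.
\item[(b)] $\big|\|y\|_\K-\|y\|_{L^2(f)}\big|\le C\bar g^2\|y\|_{H^2}$.
\item[(c)] If $\K\subset\K'$, then $\N(\K')\le\N(\K)+C\sum g_j^2$, the sum being over the gaps of $\K$ that $\K'$ subdivides. This includes $\K'=[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cut $[0,1]$ into $k$ equal intervals. Require $y$ to vanish at the first and the last strike of each, which is at most $2k$ conditions. The other strikes of such an interval $I$ have total weight at most $C/k$, and $y^2\le k^{-3}\int_I(y'')^2$ at these strikes. So $s_{2k+1}\le Ck^{-2}$. Clearly $s_1\le C$.

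(b) We have $\|y-Jy\|_2\le C\bar g^2\|y''\|_2$ and
\[
0\le\|y\|_\K^2-\|Jy\|^2_{L^2(f)}\le C\bar g^2\|y'\|_2^2\le C\bar g^2\|y\|_{L^2(f)}\|y\|_{H^2}.
\]
Completing the square gives the result.

These proofs use only the upper and lower bounds on $f$, so they can be rescaled. Let $I$ be an interval with endpoints in $\K$. Let $G_Iu$ solve $-y''=u$ on $I$, with $y=0$ at the right end and either $y=0$ or $y'=0$ at the left end. With the norms restricted to $I$,
\begin{equation}\label{scaled}
s_k(G_I)\le C|I|^2k^{-2},\qquad\big|\|G_Iu\|_\K-\|G_Iu\|_{L^2(f)}\big|\le C\bar g^2\|u\|_2 .
\end{equation}

(c) Write $\sigma=J\sigma+(\sigma-J\sigma)$. We have $(Jy)^2\le J(y^2)$, and $J(y^2)$ is unchanged by interpolation on $\K'$. Hence $\|Jy\|_{\K'}\le\|y\|_\K$, and the first operator has trace norm at most $\N(\K)$. The second is a sum over the subdivided gaps. By \eqref{scaled} for $\K'$, each term has trace norm at most $Cg_j^2$.
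\end{proof}

For $v\in\{\nu,w\}$ and $D=\diag(v_i)$, put
\[
P^v=D^{-1/2}(D^{1/2}\Sigma D^{1/2})^{1/2}D^{-1/2},\qquad\N^v=\sum_iv_iP^v_{ii}.
\]
Then $P^vDP^v=\Sigma$ and $\N^w=\N(\K)$. Moreover
\begin{equation}\label{MP}
\tr M=\sqrt{\Gamma b\Lambda}\,\N^\nu,\qquad m_i=\sqrt{\Gamma/(b\Lambda)}\,P^\nu_{ii}.
\end{equation}

\begin{lemma}\label{root}
We have $P^\nu_{ii}\le C$ and $|\N^\nu-\N(\K)|\le C\int_0^1g^{5/4}$. The square root of $\Sigma$ on $L^2(f)$ has a continuous kernel $P$, with $\N_\infty=\int P(K,K)f$. Finally, $\sum_i\nu_i(P_{ii}^\nu)^2\to\int P(K,K)^2f$ as $\bar g\to0$.
\end{lemma}

\begin{proof}
Let $Ru=(\sigma u(K_i))_i$. The identity $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{1+t^2x}dt$ gives $P^v=\frac2\pi\int_0^\infty R(1+t^2R^*DR)^{-1}R^*dt$. Thus, for every vector $\lambda$,
\begin{equation}\label{var}
\lambda^\top P^v\lambda=\frac2\pi\int_0^\infty\sup_{u\ne0}\frac{(\lambda\cdot Ru)^2}{\|u\|^2+t^2\sum_iv_i\,\sigma u(K_i)^2}\,dt .
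\end{equation}
Normalize the denominator to one. Then $y=J\sigma u$ is bounded by $C$, is $C$-Lipschitz, and satisfies $\|y\|_2\le C/t$. Hence $\|y\|_\infty^3\le C\|y\|_2^2\le Ct^{-2}$. So the integrand is at most $C\min(1,t^{-4/3})$ for $\lambda=e_i$, and at most $C\min(|K_i-K_j|^2,t^{-4/3})$ for $\lambda=e_i-e_j$. Integrating and using Cauchy--Schwarz,
\begin{equation}\label{holder}
P^v_{ii}\le C,\qquad|P^v_{il}-P^v_{jl}|\le C|K_i-K_j|^{1/4}.
\end{equation}

As $\bar g\to0$, the measure $\sum\nu_i\delta_{K_i}$ converges weakly to $f\,dK$. By \eqref{holder}, the interpolated matrices $P^\nu$ have uniform subsequential limits. Each limit is a continuous positive semidefinite kernel whose square on $L^2(f)$ is $\Sigma$, so the limit is unique. With Mercer's theorem, this proves the assertions about $P$.

Let $v'$ be the other family of weights and $D'=\diag(v_i')$. Since $\Sigma=P^vDP^v$,
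\[
\N^{v'}=\|D'^{1/2}P^vD^{1/2}\|_1\le\frac12\sum_i(v_i+v_i')P^v_{ii}=\N^v+\frac12\sum_i(v_i'-v_i)P_{ii}^v .
\]
On gap $j$, the total masses assigned by $\nu$ and $w$ differ by $O(g_j^{p+1})$. The masses assigned to each endpoint differ by $O(g_j^2)$, because $f$ is Lipschitz. By \eqref{holder}, the last sum is $O(\sum_jg_j^{9/4})$. Exchanging $v$ and $v'$ completes the proof.
\end{proof}

The next lemma relates the saving $\N_\infty-\N(\K)$ to the problem of Lemma \ref{cell}. Given an integer $L$, cut $[0,1]$ into blocks $I_1,\dots,I_L$ at the strikes nearest to the points $l/L$. Write $f_l,\mu_l,h_l$ for the values at $l/L$, and $g^{(l)}$ for the sequence of gaps in $I_l$.

\begin{lemma}\label{local}
For every $B>0$,
\[
\lim_{L\to\infty}\ \limsup_{\eps\to0}\ \sup_{\K:\,\bar g\le B\eps}\ \frac1\eps\Big|\N_\infty-\N(\K)-\sum_{l=1}^L\sqrt{f_l\mu_l}\,\D(g^{(l)})\Big|=0 .
\]
\end{lemma}

\begin{proof}
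Consider first one block $[0,\ell]$, with $f=1$ and the corresponding measure $w$. Let $\mathcal Iu(z)=\int_0^zu$, and let $\mathcal I_wu(z)=\int_{[0,z)}u\,dw$ for $u\in L^2(w)$. The Green operator with $y'(0)=y(\ell)=0$ is $\mathcal I^*\mathcal I$. As a map into $L^2(w)$ it is $\mathcal I_w^*\mathcal I$. Since $w([0,z))=\mathsf m(z)$ almost everywhere, $\mathcal I\mathcal I^*$ and $\mathcal I_w\mathcal I_w^*$ are the covariances of the two processes defining $\D$. Both have trace $\ell^2/2$, so \eqref{bures} gives
\begin{equation}\label{Dtrace}
\D(g)=\|\mathcal I^*\mathcal I\|_1-\|\mathcal I_w^*\mathcal I\|_1 .
\end{equation}

Let $G=\bigoplus_lG_{I_l}$ with these boundary conditions, all norms being computed block by block. Let $\bar f,\bar\mu$ be the step functions with values $f_l,\mu_l$. Denote by $X_\infty$ and $X_\K$ the operator $\sigma$ with targets $L^2(f)$ and $\|\cdot\|_\K$. Denote by $\bar X_\infty$ and $\bar X_\K$ the operator $G\sqrt{\bar\mu}$ with the analogous targets built from $\bar f$. By \eqref{Dtrace}, the quantity to be bounded is
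\[
\big(\|X_\infty\|_1-\|X_\K\|_1\big)-\big(\|\bar X_\infty\|_1-\|\bar X_\K\|_1\big).
\]
By Lemma \ref{sv} and \eqref{scaled}, these four operators and $G$ have singular values at most $Ck^{-2}$, uniformly in $L$. Fix $\tau=R\eps^2$ and split
\[
\|X\|_1=\sum_k(s_k-\tau)_++\|X\|_{(\tau)},\qquad\|X\|_{(\tau)}=\sum_k\min(s_k,\tau).
\]

The first sum has at most $C\tau^{-1/2}$ nonzero terms. By the min--max principle, Lemma \ref{sv}(b) and \eqref{scaled}, each term changes by at most $CB^2\eps^2$ from $X_\infty$ to $X_\K$, and likewise from $\bar X_\infty$ to $\bar X_\K$. These sums therefore contribute at most $CB^2\eps/\sqrt R$.

For the second part we compare $X$ with $\bar X$, for each target. The formula $\|X\|_{(\tau)}=\min_Z(\tau\operatorname{rank}Z+\|X-Z\|_1)$ shows that $\|\cdot\|_{(\tau)}$ is subadditive. The operator $\sigma+G\sigma''$ takes values in the blockwise affine functions, so its rank is at most $2L$. The operator $G\sigma''$ has the same singular values as $G(\sigma''(\sigma'')^*)^{1/2}$.

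By polynomial approximation of the square root, $(\sigma''(\sigma'')^*)^{1/2}-\sqrt\mu$ is compact. Thus, for small $\eps$,
\[
(\sigma''(\sigma'')^*)^{1/2}=\sqrt{\bar\mu}+Z_1+Z_2,\qquad\operatorname{rank}Z_1\le L,\qquad\|Z_2\|\le\delta_L,
\]
where $1/L\le\delta_L\to0$. We have $\|GZ_2\|_{(\tau)}\le C\sqrt{\delta_L\tau}$. Replacing $f$ by $\bar f$ multiplies singular values by $1+O(1/L)$. Consequently
\[
\big|\|X\|_{(\tau)}-\|\bar X\|_{(\tau)}\big|\le3L\tau+C\sqrt{\delta_L\tau}.
\]
The expression in the lemma is thus at most $C(B^2R^{-1/2}+LR\eps+\sqrt{\delta_LR})$. Take $R=\delta_L^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $\hat g=g/\eps$ and
\[
F(\K)=\frac{\V(\K)-\V_0}{\eps\sqrt{\Gamma b\Lambda}},\qquad F^\star=(p-1)\alpha\int_0^1fh^p .
\]
Note that $\eps\sqrt\Lambda\ge1$, $\eps^{p-1}\sqrt\Lambda=1$ and $\cc\sqrt{f\mu}=p\alpha fh^{p-1}$.

\medskip\noindent\textbf{Step 1: Reduction to the trace norm.}
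Lemma \ref{sv}(a) gives $\sum_{k>r}s_k(M)\le C\sqrt\Lambda/r$. Condition \eqref{horizon} implies $\log(2+CT\sqrt\Lambda)=o(T\sqrt\Lambda\,\eps^2)$. Apply Theorem \ref{cost} with $r\eps\to\infty$ sufficiently slowly. By \eqref{MP} and Lemma \ref{root}, uniformly over all listings,
\[
\V(\K)=2b\Lambda\sum_i\nu_i-\sqrt{\Gamma b\Lambda}\,\N^\nu+\frac\Gamma{16}\sum_i\nu_i(P^\nu_{ii})^2+o(\eps\sqrt\Lambda).
\]
We always have $1-\sum\nu_i\ge C^{-1}\int g^p$. Lemmas \ref{sv}(c) and \ref{root} give $\N_\infty-\N^\nu\le C\int g$. Hence
\begin{equation}\label{coercive}
F(\K)\le C+C\int\hat g-C^{-1}\int\hat g^p .
\end{equation}
Now consider a family for which $\int\hat g^p$ is bounded. Then $\bar g\to0$, $\int g^{5/4}=o(\eps)$, and
\[
1-\sum_i\nu_i=(1+o(1))\frac{\kappa\rho}{2^p(p+1)}\int fg^p .
\]
By Lemma \ref{root},
\begin{equation}\label{F}
F(\K)=\frac{\N_\infty-\N(\K)}\eps-\alpha\int f\hat g^p+o(1).
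\end{equation}

\noindent\textbf{Step 2: Upper bound.}
Let $\Psi(x,h)=h^{p-1}x+0.495\,h^{p-2}(x-h)^2$, with $h^0=1$. On $[0,\infty)^2$ this function is continuous, nonnegative and nondecreasing in $x$.

Suppose first that $\bar g\le B\eps$. In Lemma \ref{local}, apply \eqref{cellup} with $t=\eps h_l$ on each block where $\mu_l>0$. The other blocks contribute zero. Letting $\eps\to0$ and then $L\to\infty$, we get
\begin{equation}\label{Psi}
\frac{\N_\infty-\N(\K)}\eps\le p\alpha\int f\,\Psi(\hat g,h)+o(1).
\end{equation}
If we only know that $\int\hat g^p$ is bounded, subdivide the gaps longer than $B\eps$. By Lemma \ref{sv}(c), the left side of \eqref{Psi} decreases by at most $C\int_{\{\hat g>B\}}\hat g=O(B^{1-p})$. The integral on the right does not increase. Since $B$ is arbitrary, \eqref{Psi} holds in this case too.

Put $\mathcal B(x,h)=\int_h^x(s^{p-1}-h^{p-1})\,ds$. Since $p\ge2$, we have $|s^{p-1}-h^{p-1}|\ge\max(h^{p-2}|s-h|,|s-h|^{p-1})$. So $\mathcal B$ dominates both $\frac12h^{p-2}(x-h)^2$ and $|x-h|^p/p$. It follows that
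\[
\Psi(x,h)-\frac{x^p}p\le\Big(1-\frac1p\Big)h^p-0.01\,\mathcal B(x,h)\le\Big(1-\frac1p\Big)h^p-\frac{0.01}p|x-h|^p .
\]
With \eqref{F} and \eqref{Psi}, this gives
\begin{equation}\label{stab}
F(\K)\le F^\star-0.01\,\alpha\int f\,|\hat g-h|^p+o(1).
\end{equation}

\noindent\textbf{Step 3: Lower bound.}
Suppose $\bar g=O(\eps)$ and $\hat g\to h$ in $L^p$. In Lemma \ref{local}, apply \eqref{celllow} with $t=\eps h_l$. Let $\eps\to0$, then $L\to\infty$, then $\zeta\to0$. We obtain
\[
\liminf\frac{\N_\infty-\N(\K)}\eps\ge\cc\int\sqrt{f\mu}\,h=p\alpha\int fh^p .
\]
So $F(\K)\to F^\star$, by \eqref{F} and \eqref{stab}.

Such families exist. Cut $[0,1]$ into $\lceil\eps^{-1}\int(h+\delta)^{-1}\rceil$ intervals of equal mass for $dK/(h+\delta)$, and let $\delta\to0$ sufficiently slowly. If $\mu>0$, one can take $\delta=0$.

\medskip\noindent\textbf{Step 4: Conclusion.}
By Step 3, an asymptotically optimal family satisfies $\liminf F\ge F^\star$. By \eqref{coercive}, $\int\hat g^p$ is bounded along it. Then \eqref{stab} gives $F\to F^\star$ and $\hat g\to h$ in $L^p$. This proves (ii) and the formula for the supremum.

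If $\bar g=o(\eps)$, Lemma \ref{sv}(c) gives $\N_\infty-\N(\K)\le o(\eps)$. Lemma \ref{local} and $\D\ge0$ give the opposite bound. So $F\to0$, which completes (i).

Finally let $\mu>0$, and consider an asymptotically optimal family. Choose $\delta\to0$ so slowly that $\{|\hat g-h|>\delta\}$ has length $o(1)$. Keep the gaps that are not contained in this set, and let $E$ be their union. Then $E$ has length $1-o(1)$, and $\hat g-h\to0$ uniformly on $E$ because $h$ is continuous. The number of these gaps is $\int_E1/g=(1+o(1))n^\star$. Together with Step 3, this proves (iii).\qed

\subsection{Proof of Proposition \ref{binary}}

The first assertion follows from $\Ec\le\tr M$, \eqref{MP} and Lemma \ref{root}.

For binary options, \eqref{MP} and \eqref{var} remain valid with $\sigma u(K)=\int_{(K,\infty)}(u-\int u\,dF)\,dF$, for $u\in L^2(dF)$. We may assume that $\bar g$ is small. Take $K_i\in[\sqrt{\bar g},1-\sqrt{\bar g}]$ and $\bar g^{-1/2}\le t\le\bar g^{-1}$. Let $y$ be the tent function of height one and half-width $1/t$ centred at $K_i$. Then $y=\sigma u$ with $u=-y'/F'$, and
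\[
\|u\|^2\le Ct,\qquad\sum_j\nu_j\,y(K_j)^2\le C/t .
\]
So the integrand in \eqref{var}, with $\lambda=e_i$, is at least $1/(Ct)$ on this range of $t$. Hence $P^\nu_{ii}\ge C^{-1}\log(1/\bar g)$. The other strikes have total weight $O(\sqrt{\bar g})$.

On the circle, $-m^2\partial_\theta^2\ge m\chi'-\chi^2$ for every smooth $\chi$. Taking $\chi=2m^{-1}\sin\theta$ gives $\mathsf e(m)\ge2-4/m^2$. By Theorem \ref{cost},
\[
\limsup_{T\to\infty}\V(\K)\le\sum_ia_i\min(2,4/m_i^2)\le C\Lambda\sqrt{\bar g}+\frac{C\Lambda^2}{\log^2(1/\bar g)},
\]
which proves the proposition.\qed

\begin{thebibliography}{99}

\bibitem{BJR} B.~Baldacci, P.~Jusselin and M.~Rosenbaum. How to design a derivatives market? arXiv:1909.09257, 2019.

\bibitem{BPR} B.~Baldacci, D.~Possama\"i and M.~Rosenbaum. Optimal make take fees in a multi market maker environment. arXiv:1907.11053, 2019.

\bibitem{BEGV} P.~Bergault, D.~Evangelista, O.~Gu\'eant and D.~Vieira. Closed-form approximations in multi-asset market making. arXiv:1810.04383.

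\bibitem{CDGR} S.~N. Cohen, L.~Drake, Z.~Guo and C.~Reisinger. Liquidity provision and rebate design in option markets. arXiv:2609.26606, 2026.

\bibitem{DJ} D.~Duffie and M.~O. Jackson. Optimal innovation of futures contracts. \emph{Review of Financial Studies}, 2:275--296, 1989.

\bibitem{EL} S.~F. Edwards and A.~Lenard. Exact statistical mechanics of a one-dimensional system with Coulomb forces II. \emph{Journal of Mathematical Physics}, 3:778--792, 1962.

\bibitem{EMRT} O.~El~Euch, T.~Mastrolia, M.~Rosenbaum and N.~Touzi. Optimal make--take fees for market making regulation. \emph{Mathematical Finance}, 31:109--148, 2021.

\bibitem{Ge} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147:185--203, 1990.

\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

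\bibitem{G} O.~Gu\'eant. Optimal market making. \emph{Applied Mathematical Finance}, 24:112--154, 2017.

\bibitem{GLF} O.~Gu\'eant, C.-A. Lehalle and J.~Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. \emph{Mathematics and Financial Economics}, 7:477--507, 2013.

\bibitem{KL} A.~K. Koch and Z.~Lazarov. Clustering of trading activity in the DAX index options market. Working paper, University of Bonn, 2002.

\bibitem{LZ} J.~Li and Y.~Zhang. What maker rebates buy: trading volume, inventory risk, and the price of participation. arXiv:2612.34895, 2026.

\bibitem{DLMF} F.~W.~J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{S} Y.~Sannikov. A continuous-time version of the principal--agent problem. \emph{Review of Economic Studies}, 75:957--984, 2008.

\end{thebibliography}
\end{document}
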